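# Relativistic Speed Limits Make Conformal Symplectic Optimization Globally Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relativistic adaptive gradient descent (RAD) rests on the expectation that a symplectic update, a speed limit and one particle per parameter together stabilize training. We prove a sharp form of this expectation for the exactly conformal symplectic RAD update. We consider nonconvex objectives whose partial derivatives are bounded by $M$ on a complex strip of half-width $\rho$, so that $L=M/\rho$ is a smoothness constant. As the momentum coefficient $\beta$ tends to one, the largest learning rate for which the gradient tends to zero from every initial state, in every dimension, is
$$\Theta\!\left(\frac{1}{L(1-\beta)\ln^2\frac1{1-\beta}}\right).$$
It drops to $O(L^{-1}(1-\beta)^{-1/2})$ for a single relativistic particle, and to $O(1/L)$ for heavy ball, Nesterov's method and explicit Euler. The guarantee extends to stochastic gradients, including those of infinite variance. We also show that a speed limit is unavoidable. No stable deterministic gradient-only optimizer can sustain a speed above $(1+o(1))\,2\pi\rho/\ln(M/g)$ on a small slope $g$, and RAD attains this bound. The main tool is a shadow Hamiltonian that is defined on all of phase space and has the optimal exponent in its error.

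## I. Introduction

Reinforcement learning (RL) runs its optimizer for many steps, in high dimension, with occasional very large gradient errors. A useful stability guarantee should therefore hold for all time, for any number of parameters, and from any state into which the optimizer may be thrown. For the heavy-ball method (HB) with averaged momentum, such a guarantee is classical when the learning rate satisfies $\alpha L<2$ [2]. Quadratic objectives tolerate much more, namely $\alpha L<2(1+\beta)/(1-\beta)$, and neural networks are often trained near this edge of stability [3]. Between the two bounds HB can cycle, even on convex objectives [4].

Symplectic optimization seeks to close this gap through geometry. França et al. introduced relativistic gradient descent (RGD), which treats the parameter vector as one particle of bounded speed [5]. Lyu et al. proposed RAD, which treats each parameter as its own relativistic particle [1]. They attribute its stability to conformal symplecticity and the speed limit. Their convergence theorem, however, sets the momentum to zero and requires $\alpha L<1/2$, so it uses neither mechanism.

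The natural tool is backward error analysis. Symplectic integrators nearly conserve a modified energy for exponentially long times while the orbit stays in a compact set [6], [7]. Extensions treat dissipation [8], [9] and fixed-order estimates without compactness [10]. Two works are closest to ours. Muehlebach and Jordan use a modified energy to prove stability under very weak damping on compact subsets of the basin of a minimum [11]. A recent preprint uses modified energies to accelerate HB beyond quadratics, and constructs nonconvergent analytic examples [12]. Thus the idea that analyticity permits weak damping is known. We will see that for HB it cannot give a guarantee uniform over our class. For relativistic methods, [13] proves convergence with decreasing steps, and [14] studies period-two orbits beyond the edge of stability.

Our contributions are as follows.

1. We construct a shadow Hamiltonian for the multi-particle relativistic integrator. Its estimates are uniform in the energy and the dimension, and its error vanishes at every equilibrium (Theorem 1).
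2. We prove a global nonconvex convergence bound for stochastic RAD, valid to within a squared logarithm of the edge of stability (Theorem 2).
3. We derive a speed limit for all deterministic gradient-only optimizers and show that RAD attains it, including the constant $2\pi$ (Theorem 3 and Corollary 2).
4. We prove that the squared logarithm is necessary. Dropping the speed limit, the multi-particle structure or the symplectic ordering costs a power of $1-\beta$ (Theorem 4).

Section II fixes the setting, and Section III constructs the shadow Hamiltonian. Section IV gives the convergence analysis, Section V proves optimality, and Section VI concludes. Proofs are in the appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $a\cdot b=\sum_i a_ib_i$, also for complex vectors. The letter $c$ denotes a sufficiently small absolute constant. The letter $C$ denotes absolute constants that do not depend on $c$.

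### A. The optimizers

Let $0<\beta<1$, $\gamma=1-\beta$ and $\alpha,\delta>0$. Given gradient estimates $g_k$, RAD is the conformal symplectic rule of [1, Sec. IV-A]:
$$v_{k+1}=\beta v_k+\gamma g_k,\qquad \theta_{k+1,i}=\theta_{k,i}-\frac{\alpha\,v_{k+1,i}}{\sqrt{\delta^2v_{k+1,i}^2+1}}.\tag{1}$$
Its *speed limit* is $\ell=\alpha/\delta$. Setting $\delta=0$ gives HB, and replacing $v_{k+1,i}^2$ by $\|v_{k+1}\|^2$ gives RGD. Using $v_k$ in the position update gives *explicit-Euler RAD*, a nonsymplectic discretization of the same system. Dissipative leapfrog (DLPF) and Nesterov's method (NAG) are normalized as in [1].

### B. The objectives

**Assumption 1.** The function $J:\mathbb R^n\to\mathbb R$ is bounded below and extends holomorphically to $\{\|\operatorname{Im}z\|_\infty<\rho\}$, where $|\partial_iJ|\le M$ for all $i$.

This is the bounded-gradient assumption of [1], imposed on a strip. Let $\mathcal A(M,\rho)$ be the class of these objectives over all $n$, and put $L=M/\rho$. The next lemma shows that they are $L$-smooth.

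**Lemma 1.** *If $\Phi$ is holomorphic with $|\partial_i\Phi|\le K$ on the polydisc of radius $d$ about $z$, then each row of $\nabla^2\Phi(z)$ has absolute sum at most $K/d$. Its operator norms on $\ell^1$, $\ell^2$ and $\ell^\infty$ are therefore at most $K/d$.*

**Example 1 (policy optimization).** Consider a finite Markov decision process with rewards in $[-1,1]$ and discount $\Gamma$. Let $\pi_\theta(a|s)\propto e^{\theta\cdot\phi(s,a)}$ with $\|\phi(s,a)\|_1\le1$. If $\|\operatorname{Im}\theta\|_\infty<r=\sqrt{1-\Gamma}$, then $\sum_a|\pi_\theta(a|s)|\le1/\cos r$. The series for the return is thus bounded by $1/(\cos r-\Gamma)\le2/(1-\Gamma)$. By Cauchy's estimate, the negative return lies in $\mathcal A(4(1-\Gamma)^{-3/2},r/2)$, for any number of states, actions and parameters.

**Definition 1.** An optimizer with given hyperparameters is *globally stable* if, with exact gradients, $\nabla J(\theta_k)\to0$ for every $J\in\mathcal A(M,\rho)$ and every initial state.

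### C. Natural units

Set
$$x=\theta/\ell,\qquad p=-\delta v,\qquad U(x)=\frac{\gamma\delta}{\ell}\big(J(\ell x)-\inf J\big),$$
$$Y=\rho/\ell,\qquad \kappa=\gamma\delta M,\qquad h^2=\kappa/Y=\gamma\alpha L.$$
Then $U\ge0$ belongs to $\mathcal A(\kappa,Y)$ and is $h^2$-smooth. Let $T(p)=\sum_i(\sqrt{1+p_i^2}-1)$ and $\psi=\nabla T$. The frictionless symplectic map $F(x,p)=(x',p')$ is
$$p'=p-\nabla U(x),\qquad x'=x+\psi(p').$$
One RAD step sends $(x,p)$ to $F(x,\beta p+\xi_k)$, where $\xi_k=-\gamma\delta(g_k-\nabla J(\theta_k))$.

Define the energy $H=T+U$ and the stationarity measure $D=T+\|\nabla U\|^2/h^2$. For real arguments,
$$\|\psi(p)\|^2\le p\cdot\psi(p)\le2T,\qquad |p\cdot a|\le\sqrt{3T}\,\|a\|+3T\|a\|_\infty,\qquad D\le2H.\tag{2}$$
The second bound follows from $\sum_i\min\{p_i^2,|p_i|\}\le3T$, and the third from $\|\nabla U\|^2\le2h^2U$.

## III. A Global Shadow Hamiltonian

We continue each discrete orbit to complex time. Each particle has speed at most one, so it needs imaginary time about $Y$ to reach the boundary of the strip. This holds whatever the energy and the number of particles.

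The continuation uses a right inverse of $\Delta f(t)=f(t+1)-f(t)$, a device from the theory of separatrix splitting [15]. Fix $y\ge1$ and any norm on $\mathbb C^n$, and write
$$\mathcal R_m=\{t:-1<\operatorname{Re}t<m,\ |\operatorname{Im}t|<y\},\qquad [\![f]\!]=\sup_t e^{2\pi(y-|\operatorname{Im}t|)}\|f(t)\|.$$

**Lemma 2.** *For $m\in\{1,2\}$ there is a linear operator $S$ from bounded holomorphic functions on $\mathcal R_m$ to those on $\mathcal R_{m+1}$. It preserves reality on the real axis and satisfies $\Delta Sf=f$, $Sf(0)=0$ and*
$$\|Sf(t)\|\le C(1+|\operatorname{Im}t|)\sup\|f\|.\tag{3}$$
*Moreover, every bounded holomorphic $e$ on $\mathcal R_2$ with $e(0)=0$ satisfies*
$$[\![e]\!]\le C\sup\|e\|+Cy\,[\![\Delta e]\!].\tag{4}$$

The shadow Hamiltonian is an action integral along the continued orbit, in the spirit of Skeel and Hardy [16].

**Theorem 1.** *Let $12/Y\le\eta\le1/2$ and $h^2Y^2\le c\eta$, and put $\varepsilon_0=1/200$. There is a continuous function $\widetilde H=H+W$, smooth in $p$, such that on all of $\mathbb R^{2n}$*
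$$|W|\le\varepsilon_0D,\quad \|\nabla_pW\|\le\varepsilon_0\sqrt D,\quad \|\nabla_pW\|_\infty\le\varepsilon_0,\quad \|\nabla_p^2W\|\le\varepsilon_0,\tag{5}$$
$$|\widetilde H\circ F-\widetilde H|\le Ch^2Y^3e^{-2\pi(1-\eta)Y}D.\tag{6}$$

Sharp exponents in averaging theory are known through Treschev's continuous averaging [17]. Here the sharp exponent comes with a global, dimension-free error proportional to $D$. Friction can therefore absorb the error for all time.

## IV. Convergence Analysis of RAD

**Assumption 2.** Conditionally on the past, $e_k=g_k-\nabla J(\theta_k)$ has mean zero and
$$\mathbb E\sum_i\min\{e_{k,i}^2,\ |e_{k,i}|/(\gamma\delta)\}\le\varsigma^2.$$

With gradient variance $\sigma^2$ and batch size $B$, one may take $\varsigma^2=\sigma^2/B$. Large errors enter only through their first moment.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that, for some $\eta\in[12/Y,1/2]$,*
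$$\gamma\alpha L\,Y^2\le c\eta,\qquad 1\le\alpha L\le cY^{-3}e^{2\pi(1-\eta)Y}.\tag{7}$$
*Put $E_0=J(\theta_0)-\inf J+\alpha T(\delta v_0)/(\gamma\delta^2)$. Then for every dimension, initial state and $N\ge1$,*
$$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla J(\theta_k)\|^2\le\frac{32LE_0}{(1-\beta)N}+112\,\alpha L\varsigma^2.$$
*With exact gradients, RAD is globally stable and $J(\theta_k)-\inf J\le4E_0$ for all $k$.*

The bound has the classical form. What is new is the range (7), in which $\alpha L$ may be exponentially large in $\rho/\ell$. Such learning rates give fast progress in directions of small curvature.

**Corollary 1.** *In Theorem 2, let the gradients be exact and $v_0=0$. Suppose that on $\{J-\inf J\le4E_0\}$ we have $\|\theta-\theta^*\|_\infty\le R$ and*
$$\nabla J(\theta)\cdot(\theta-\theta^*)\ge J(\theta)-\inf J\ge\tfrac\mu2\|\theta-\theta^*\|^2.$$
*Then $J(\theta_k)-\inf J\le8E_0e^{-\lambda k/6}$, where $\lambda=\min\{\gamma,\alpha\mu,\ell/R\}/320$.*

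For large $L/\mu$, choose $\eta=1/2$, $Y=\ln(L/\mu)$, $\gamma=\sqrt{\mu/L}/Y$ and $\alpha L=c/(2\gamma Y^2)$. Then
$$1/\lambda=O\big((\sqrt{L/\mu}+R/\rho)\ln(L/\mu)\big).$$
This is the accelerated rate up to a logarithm. The distance enters additively and only in the maximum norm.

## V. Optimality of RAD

### A. A speed limit for every optimizer

An optimizer that samples the gradient at spacing $\ell$ cannot distinguish a ripple of wavelength $\ell$ from a constant slope. Irregular deterministic steps do not remove this obstruction.

A *gradient-only optimizer* on $\mathbb R$ is a deterministic rule that chooses each query point $\theta_k$ from the derivatives returned so far. It may use any memory and any schedule, so ADAM is included. Its *terminal speed* is $s(g)=\liminf_k\theta_k/k$ when every returned derivative equals $-g$.

**Theorem 3.** *Let $0<g<M/2$. If*
$$s(g)>\frac{2\pi\rho}{\ln(M/g-1)},$$
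*then there is a coercive $J\in\mathcal A(M,\rho)$ on which the optimizer has $J'(\theta_k)=-g$ for all $k$ and $J(\theta_k)\to+\infty$.*

The proof adapts the Blaschke-product argument of optimal quadrature [18]. Theorems 2 and 3 match in three ways.

**Corollary 2.**

*(a) There is an absolute $c'>0$ with the following property. Fix $Y\ge24$. If $1\le\alpha L\le c'Y^{-3}e^{2\pi Y}$, RAD is globally stable for all $\beta$ near one. If $\alpha L>2e^{2\pi Y}$, it is globally stable for no $\beta$.*

*(b) As $g/M\to0$, the supremum of $s(g)$ over globally stable gradient-only optimizers is $(1+o(1))\,2\pi\rho/\ln(M/g)$. The supremum over globally stable instances of RAD has the same asymptotics.*

*(c) Consider band-limited objectives, meaning entire functions that are bounded below on $\mathbb R^n$ and satisfy $|\partial_iJ(z)|\le M_0e^{\Omega\|\operatorname{Im}z\|_\infty}$. If $\ell<2\pi/\Omega$, then for every learning rate RAD is globally stable on this class once $\beta$ is near one. For fixed $\ell>2\pi/\Omega$ and large $\alpha$, it is globally stable on this class for no $\beta$.*

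### B. Comparison with other optimizers

Let $\alpha^*(\beta)$ be the supremum of the learning rates at which a method is globally stable, with the best choice of $\delta$ where applicable.

**Theorem 4.** *As $\beta\to1$, the following bounds hold with absolute constants.*

| Method | $L\alpha^*(\beta)$ |
|---|---|
| (a) RAD | $\Theta\big((1-\beta)^{-1}\ln^{-2}\frac1{1-\beta}\big)$ |
| (b) RGD | at most $220\,(1-\beta)^{-1/2}$ |
| (c) HB, DLPF, NAG | at most $46$ |
| (d) Explicit-Euler RAD | at most $4/\pi$ |

The two logarithms in (a) have different sources. Position steps must resolve the objective, which forces $Y\gtrsim\ln(1/\gamma)$. Momentum steps must resolve the bend in the kinetic energy, which costs the second logarithm.

The upper bounds in (a) and (b) use periodic orbits of the scalar system
$$p_{k+1}=\beta p_k-\varphi(x_k),\qquad x_{k+1}=x_k+\psi(p_{k+1}).\tag{8}$$

**Lemma 3.** *Let $P\ge2$ be an integer, with $\gamma P^2\le1/4$ and $\omega P\ge42$. Let $\varphi$ be odd and continuous, with $|\varphi(x)-\omega x|\le\omega/32$ for $|x|\le P$. Then (8) has a nonconstant periodic orbit.*

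**Lemma 4.** *Let $\kappa_*=200\pi/\ln(1/\gamma)$, $w=(4/\pi)\gamma^{-1/20}$ and $\varphi(x)=\kappa_*\tanh(x/w)$. For small $\gamma$, (8) has a nonconstant periodic orbit.*

**Remark 1.** The positive results concern (1). The final algorithm of [1] replaces $v^2$ by a moving average of squared gradients. It obeys Theorem 3, but we do not prove Theorem 2 for it. Part (d) concerns one nonsymplectic discretization and does not exclude others. The periodic orbits need not start from rest, whereas the counterexamples in (c) do. Our constants are conservative and do not yield a tuning rule at $\beta=0.9$.

## VI. Conclusion

A speed limit on each particle turns backward error analysis into a global, dimension-free stability theorem. On $\mathcal A(M,\rho)$ it raises the admissible learning rate from order $1/L$ to within a squared logarithm of the edge of stability. Every stable deterministic gradient-only optimizer must limit its speed, and RAD is asymptotically as fast as that limit permits. Extending the shadow Hamiltonian to the moving-average algorithm and to bootstrapped targets remains open.

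## Appendix

### A. Proof of Lemma 1

Apply Cauchy's estimate to $s\mapsto\partial_i\Phi(z+s\xi)$, choosing $|\xi_j|=1$ so that $\xi_j\,\partial_{ij}\Phi(z)=|\partial_{ij}\Phi(z)|$. This bounds the row sums. Symmetry bounds the column sums, and Schur's test gives the $\ell^2$ bound. ∎

### B. Proof of Lemma 2

For $0<a<1$ put
$$I_a(t)=\frac12\int_{-y}^{y}f(a+ir)\cot\pi(a+ir-t)\,dr.$$
This function is 1-periodic and holomorphic off $\operatorname{Re}t\in a+\mathbb Z$. By Plemelj's formula, its left limit on $\operatorname{Re}t=a$, $|\operatorname{Im}t|<y$, exceeds its right limit by $f(t)$.

Hence its restriction to $a<\operatorname{Re}t<a+1$ continues to a holomorphic $G_a$ on $\mathcal R_{m+1}$ with $\Delta G_a=f$. The difference $G_a-I_a$ is a signed sum of at most two values $f(t+j)$ with $j\in\mathbb Z$. Define $Sf(t)=\int_0^1(G_a(t)-G_a(0))\,da$.

Apart from at most four values of $f$, at heights $0$ and $\operatorname{Im}t$, the norm of $Sf(t)$ is bounded by the area integral of
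$$\|f(s)\|\,|\cot\pi(s-t)-\cot\pi s|$$
over $0<\operatorname{Re}s<1$, $|\operatorname{Im}s|<y$. The cotangent is uniformly locally integrable, and $\cot\pi s=\mp i+O(e^{-2\pi|\operatorname{Im}s|})$ for $\pm\operatorname{Im}s\ge1$. So the kernel has integral at most
$$C\min\{1,e^{-2\pi(|j|-|\operatorname{Im}t|)}\}$$
over the square $j\le\operatorname{Im}s\le j+1$. Summing over $j$ gives (3), and also $[\![Sf]\!]\le Cy[\![f]\!]$. The theorems of Fubini and Morera give holomorphy. Symmetry under conjugation gives reality.

For (4), the function $e^\circ=e-S\Delta e$ is 1-periodic and vanishes at $0$. Its Fourier coefficients satisfy $\|e^\circ_j\|\le e^{-2\pi|j|y}\sup\|e^\circ\|$, and
$$e^\circ(t)=\sum_{j\ne0}e^\circ_j(e^{2\pi ijt}-1).$$
Sum this series when $|\operatorname{Im}t|\le y-1$ and use the trivial bound otherwise. This gives $[\![e^\circ]\!]\le C\sup\|e^\circ\|$. Since $\sup\|S\Delta e\|\le[\![S\Delta e]\!]\le Cy[\![\Delta e]\!]$, inequality (4) follows. ∎

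### C. Proof of Theorem 1

Put $y=(1-\eta)Y$ and $b=2h^2/\eta$, so that $\kappa Y\le c\eta$ and $bY^2\le2c$. By Lemma 1, $\nabla U$ is $b$-Lipschitz in $\ell^1$, $\ell^2$ and $\ell^\infty$ on $\|\operatorname{Im}x\|_\infty\le(1-\eta/2)Y$. For scalar $p$ with $|\operatorname{Im}p|\le1/2$, we have $|1+p^2|\ge3/4+(\operatorname{Re}p)^2$. Thus $|\psi|\le1$ and $|\psi'|\le2$ there.

*Step 1: continuing the orbit.* Let $x_0$ be real and $\|\operatorname{Im}p_0\|_\infty<1/4$. Write $f_0=\nabla U(x_0)$ and $u_0=\psi(p_0)$. On $\mathcal R_3$ we solve
$$\begin{aligned}p(t)&=p_0-tf_0-S[\nabla U(x(\cdot))-f_0](t),\\ x(t)&=x_0+tu_0+w(t),\qquad w=S[\psi(p(\cdot+1))-u_0].\end{aligned}\tag{9}$$

Suppose $\sup\|w\|_\infty\le\eta Y/4$. Since $|t|\le y+3\le y+\eta Y/4$, we get $\|\operatorname{Im}x\|_\infty\le(1-\eta/2)Y$. By (3), $\|p-p_0\|_\infty\le C\kappa Y\le1/4$. The new $w$ therefore has norm at most $C\kappa Y^2\le\eta Y/4$. The map from the old $w$ to the new one has Lipschitz constant $CbY^2\le1/2$.

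So (9) has a unique solution in this ball. It is continuous in $(x_0,p_0)$, holomorphic in $p_0$, and real for real $t$ and $p_0$. By construction, $z=(x,p)$ satisfies $z(t+1)=F(z(t))$ on $\mathcal R_2$. Write $z_j=z(j)$, and define $f_j,u_j$ accordingly.

*Step 2: size estimates.* For $q\in\{2,\infty\}$ put
$$A_q=\|u_0\|_q+Y\|f_0\|_q,\qquad B_q=\|f_0\|_q+bY\|u_0\|_q.$$
Then $YB_q\le A_q$ and $bYA_q\le B_q$. Let $\bar u=\sup\|\psi(p)\|_q$ and $\bar f=\sup\|\nabla U(x)\|_q$. From (3) and (9),
$$\bar u\le\|u_0\|_q+CY\bar f,\qquad \bar f\le\|f_0\|_q+CbY\bar u.$$
As $bY^2$ is small, $\bar u\le CA_q$ and $\bar f\le CB_q$. Therefore
$$\|x(t)-x_0\|_q\le C(1+|\operatorname{Im}t|)A_q,\qquad \|p(t)-p_0\|_q\le C(1+|\operatorname{Im}t|)B_q.\tag{10}$$
By Cauchy's estimate, $\|\dot x\|_q\le CA_q$ and $\|\dot p\|_q\le CB_q$ on $[0,2]$.

Let a superscript $\xi$ denote the derivative with respect to $p_0$ in direction $\xi$. Differentiating (9) gives, in $\ell^1$ or $\ell^2$,
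$$\sup\|x^\xi\|\le CY\sup\|p^\xi\|,\qquad \sup\|p^\xi\|\le\|\xi\|+CbY\sup\|x^\xi\|.$$
Hence $\sup\|p^\xi\|\le2\|\xi\|$. Using (3) and Cauchy's estimate again, on $[0,1]$ and in the same norms,
$$\|\dot x^\xi\|\le C\|\xi\|,\qquad \|p^\xi-\xi\|\le CbY\|\xi\|.\tag{11}$$

*Step 3: the shadow Hamiltonian.* Define
$$\widetilde H(z_0)=T(p_1)+U(x_0)+\int_0^1(p(t)-p_1)\cdot\dot x(t)\,dt.$$
For real data, (10) gives $|W|\le CA_2B_2$. Since $p_1=p_0-f_0$,
$$W^\xi=(u_1-u_0)\cdot\xi+\int_0^1\big[(p^\xi-\xi)\cdot\dot x+(p-p_1)\cdot\dot x^\xi\big]dt.$$
Hölder's inequality with (10) and (11) yields $\|\nabla_pW\|_q\le CB_q$.

We have $B_\infty\le\kappa+bY\le Cc$, also for complex $p_0$. Lemma 1 then gives $\|\nabla_p^2W\|\le Cc$ at real points. For real data, (2) gives
$$A_2^2\le CD,\qquad B_2^2\le C(h^2+b^2Y^2)D\le CbD.\tag{12}$$
These bounds prove (5) for small $c$.

*Step 4: an exact invariant.* From now on the data are real, and $A=A_2$, $B=B_2$. For $t\in[0,1]$ let
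$$\mathcal E(t)=T(p(t+1))+U(x(t))+\int_t^{t+1}(p(s)-p(t+1))\cdot\dot x(s)\,ds.$$
Its derivative is
$$\big[\psi(p(t+1))-\Delta x(t)\big]\cdot\dot p(t+1)+\big[\nabla U(x(t))+\Delta p(t)\big]\cdot\dot x(t)=0.$$
Thus $\widetilde H(z_0)=\mathcal E(0)=\mathcal E(1)$.

Let $(\hat x,\hat p)$ be the solution of (9) started from $z_1$. On $\mathcal R_2$ put $e_x(t)=\hat x(t)-x(t+1)$ and $e_p(t)=\hat p(t)-p(t+1)$. Both vanish at $0$ and $1$. Integration by parts gives
$$\widetilde H(z_1)-\widetilde H(z_0)=\int_0^1\big[e_p(t)\cdot\dot{\hat x}(t)-\dot p(t+1)\cdot e_x(t)\big]dt.\tag{13}$$

*Step 5: exponential smallness.* By Step 2, the quantities $A,B$ at $z_1$ are at most $CA,CB$. By (10), along both curves $\nabla U$ varies by at most $CbYA$, and $\psi$ varies by at most $CYB$. In (9), the affine parts of $e_p$ and $e_x$ are $-t(f_1-f_0)$ and $(t+1)(u_1-u_0)$. Consequently,
$$\sup\|e_p\|\le CbY^2A,\qquad \sup\|e_x\|\le CY^2B.$$

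Both curves obey the same difference equation. So on $\mathcal R_1$ we have $\|\Delta e_p(t)\|\le b\|e_x(t)\|$ and $\|\Delta e_x(t)\|\le2\|e_p(t+1)\|$. Now (4) gives
$$[\![e_p]\!]\le CbY^2A+CbY[\![e_x]\!],\qquad [\![e_x]\!]\le CY^2B+CY[\![e_p]\!].$$
Substitute each inequality into the other and use the smallness of $bY^2$. We obtain $[\![e_p]\!]\le CbY^2A$ and $[\![e_x]\!]\le CY^2B$.

Hence (13) has modulus at most $CY^2e^{-2\pi y}(bA^2+B^2)$. Together with (12) and $b\le h^2Y$, this proves (6). ∎

### D. Proof of Theorem 2

Condition on the current state $(x,p)$. Write $f=\nabla U(x)$, $q=\beta p+\xi_k$, $(x',p')=F(x,q)$ and $\nu=(\gamma\delta\varsigma)^2$. By (7), we have $\gamma\le h^2$, $3\kappa\le h\le1/16$, and the right side of (6) is at most $\varepsilon_0\gamma D$.

*Friction.* Convexity gives $T(\beta p)\le\beta T(p)$. By (2) and (5), $|p\cdot\nabla_pW(x,sp)|\le5\varepsilon_0D(x,p)$ for $0\le s\le1$. Hence
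$$\widetilde H(x,\beta p)\le\widetilde H-\gamma T+5\varepsilon_0\gamma D.$$

*Noise.* Let $\Phi$ be $T$ or $\widetilde H(x,\cdot)$. Then $\|\nabla\Phi\|_\infty\le2$ and $\|\nabla^2\Phi\|\le2$. Use the Hessian bound on the coordinates with $|\xi_i|\le1$ and the gradient bound on the rest. The first-order Taylor remainder is then at most $4\sum_i\min\{\xi_i^2,|\xi_i|\}$. Thus $\mathbb E\Phi(q)\le\Phi(\beta p)+4\nu$. Applying (6) at $(x,q)$,
$$\mathbb E\widetilde H(x',p')\le\widetilde H-\gamma T+6\varepsilon_0\gamma D+5\nu.\tag{14}$$

*Cross term.* As in [11], we add a small multiple of $Q=p\cdot\nabla U(x)$. By (2), $|Q|\le2hD$.

Let $u'=\psi(p')$. By Lemma 1, $\nabla U(x')-f=Ku'$ for a symmetric matrix $K$ with absolute row sums at most $h^2$. Monotonicity of $\psi$ gives
$$|p_i'u_j'|+|p_j'u_i'|\le p_i'u_i'+p_j'u_j'.$$
Therefore $|p'\cdot Ku'|\le h^2p'\cdot u'\le2h^2T(p')$. Also $T(p')\le2T(q)+\|f\|^2$, since $T$ is 1-smooth. From $Q'-Q=p'\cdot Ku'+(p'-p)\cdot f$ we get
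$$\mathbb EQ'-Q\le4h^2T-\|f\|^2+4h^3D+16h^2\nu.\tag{15}$$

Put $V=\widetilde H+\gamma Q/(8h^2)$. Then (2) and (5) give $H/2\le V\le2H$. Combining (14) and (15),
$$\mathbb EV'\le V-\gamma\Big(\frac18-6\varepsilon_0-\frac h2\Big)D+7\nu\le V-\frac\gamma{16}D+7\nu.\tag{16}$$
Sum (16), and use $H(z_0)=\gamma\delta^2E_0/\alpha$ and $\|\nabla J\|^2\le\alpha LD/(\gamma\delta^2)$. This gives the stated bound. With exact gradients, $\sum_k\|\nabla J(\theta_k)\|^2$ is finite and $V$ is nonincreasing, so $U(x_k)\le4H(z_0)$. ∎

### E. Proof of Corollary 1

Translate so that $\theta^*=0$. The iterates stay in the stated sublevel set, where $x\cdot f\ge U\ge\gamma\alpha\mu\|x\|^2/2$. For $G=x\cdot p$,
$$G'-G=p'\cdot u'-x\cdot f-\gamma G\le4D-U+\gamma|G|.$$
By (2), $|G|\le\sqrt{6TU/(\gamma\alpha\mu)}+3RT/\ell$. Hence $\lambda|G|\le H/4$, and Young's inequality gives $\lambda\gamma|G|\le\lambda U/2+6\gamma T/320$.

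By (16), $V+\lambda G$ decreases in each step by at least $\gamma D/32+\lambda U/2\ge\lambda H/2$. It lies between $H/4$ and $3H$, and starts at most at $2H(z_0)$. The claim follows. ∎

### F. Proof of Theorem 3

Let $\theta_k$ be the points produced by the constant answer $-g$. Choose $s<s(g)$ with $s>2\pi\rho/\ln(M/g-1)$. Then $\theta_k\ge sk$ for large $k$.

The function $\tau(z)=\tanh(\pi z/(4\rho))$ maps the strip into the unit disc, and $\int_{\mathbb R}\ln\tau^2=-2\pi\rho$. Define
$$\Pi(z)=\frac{1+\tau(z)}2\prod_{k\ge0}\tau(z-\theta_k)^2,\qquad J'=-g+(M-g)\Pi.$$
The product converges locally uniformly, and $|J'|\le M$ on the strip. Since $J'(\theta_k)=-g$, the optimizer produces the same points on $J$.

In $\int_0^X\ln\Pi$, each factor with $k\le X/s$ contributes at least $-2\pi\rho$. The other factors and the prefactor together contribute $O(1)$, because their logarithms decay exponentially. Jensen's inequality gives
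$$\liminf_{X\to\infty}\frac1X\int_0^X\Pi\ge e^{-2\pi\rho/s}>\frac g{M-g}.$$
So $J\to+\infty$ at $+\infty$. At $-\infty$ we have $J'\to-g$, so $J$ is coercive. ∎

### G. Proof of Corollary 2

RAD has $s(g)=\alpha g/\sqrt{\delta^2g^2+1}$. At $g=\rho/\alpha$ we have $M/g=\alpha L$ and $s(g)=\rho/\sqrt{Y^2+1}$. By Theorem 3, RAD is not globally stable when
$$\alpha L>1+e^{2\pi\sqrt{Y^2+1}}.\tag{17}$$

(a) Apply Theorem 2 with $\eta=12/Y$ and $c'=ce^{-24\pi}$. For $Y\ge24$, the right side of (17) is at most $2e^{2\pi Y}$.

(b) Theorem 3 gives the upper bound. For the lower bound, take $\alpha=\rho/g$ and $2\pi Y=\ln(M/g)+4\ln\ln(M/g)$, and apply (a).

(c) These objectives lie in $\mathcal A(M_0e^{\Omega\rho},\rho)$ for every $\rho$. If $\Omega<2\pi/\ell$, part (a) applies once $\rho$ is large.

If $\Omega>2\pi/\ell$, choose $v_0$ with $\ell\psi(\delta v_0)=2\pi/\Omega$. For large $\alpha$, and hence large $\delta$, we have $v_0\le M_0$. Take $J'(\theta)=M_0\sin\Omega\theta$ and choose $\theta_0$ with $J'(\theta_0)=v_0$. Then $\theta_k=\theta_0-2\pi k/\Omega$, and the gradient equals $v_0$ forever. ∎

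### H. Proof of Lemma 3

Call a sequence *$P$-antiperiodic* if $a_{k+P}=-a_k$. Such a sequence satisfies
$$\|a\|_\infty\le\frac12\sum_{k=1}^P|a_{k+1}-a_k|.\tag{18}$$
For antiperiodic $r$ and $0<\beta\le1$, the equation $a_{k+1}=\beta a_k+r_k$ has a unique antiperiodic solution.

Let $\mathcal K$ be the compact convex set of antiperiodic $u$ with $\sum_{k=1}^P|1-u_k|\le1/4$. Given $u\in\mathcal K$, take the antiperiodic solutions of $x_k-x_{k-1}=u_k$ and $p_{k+1}=\beta p_k-\varphi(x_k)$. Compare them with the antiperiodic sequences given for $1\le k\le P$ by
$$x_k^*=k-\frac P2,\qquad p_k^*=\frac{\omega P}4+\frac\omega2(k-1)(P-k).$$
These satisfy $p_{k+1}^*-p_k^*=-\omega x_k^*$ and $\|p^*\|_\infty\le\omega P^2/4$.

By (18), $\|x-x^*\|_\infty\le1/8$. For $d=\|p-p^*\|_\infty$, (18) then gives
$$d\le\frac P2\Big(\gamma d+\frac\omega{16}+\frac\omega8+\frac\omega{32}\Big),$$
so $d\le\omega P/8$. Thus for $1\le k\le P$,
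$$p_k\ge p_k^*/2\ge\omega P\min\{k,P+1-k\}/16.$$
Since $0<1-\psi(p)\le1/(2p^2)$ for $p>0$,
$$\sum_{k=1}^P|1-\psi(p_k)|\le\frac{128\pi^2}{3(\omega P)^2}<\frac14.$$
The continuous map $u\mapsto\psi(p)$ therefore preserves $\mathcal K$. Brouwer's theorem gives a fixed point, which is the required orbit. ∎

### I. Proof of Lemma 4

*Step 1: a phase map.* Define the odd increasing function
$$\Phi(s)=\frac12\sum_{j\ge1}\Big[\psi\big(\kappa_*(j-\tfrac12+s)\big)-\psi\big(\kappa_*(j-\tfrac12-s)\big)\Big].$$
Its derivative is $\frac{\kappa_*}2\sum_{j\in\mathbb Z}\psi'(\kappa_*(j-\frac12+s))$, which is 1-periodic with mean one.

With $\varpi=2\pi/\kappa_*$, the first Fourier coefficient of $\Phi'$ has modulus
$$\frac12\int_{\mathbb R}\frac{\cos\varpi p}{(1+p^2)^{3/2}}\,dp=\varpi K_1(\varpi)\ge e^{-\varpi}=\gamma^{1/100}.$$
The inequality follows from the Bessel representation $K_1(\varpi)=\int_0^\infty e^{-\varpi\cosh t}\cosh t\,dt$ and $\cosh t\ge\sinh t$.

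Put $\chi=\gamma^{1/100}/(2\pi)$. The odd periodic function $\Phi(s)-s$ then takes a value at most $-\chi$ at some $s_0\in(0,1)$. By monotonicity,
$$|\Phi(s)|\le s_0-\chi\quad\text{whenever }|s|\le s_0.\tag{19}$$

*Step 2: a fixed-point problem.* Let $m=2\lfloor\gamma^{-1/4}\rfloor$ and $\varepsilon=\gamma^{1/10}$. All sequences below are $2m$-antiperiodic.

Given $|s|\le s_0$ and $r\in\mathbb R^{2m}$ with $\|r\|_1\le\varepsilon$, set $f_k=\varphi(k+s)+r_k$ for $-m\le k<m$. Solve $p_{k+1}=\beta p_k-f_k$ and $x_k-x_{k-1}=\psi(p_k)$. Define
$$s'=x_0,\qquad r_k'=\varphi(x_k)-\varphi(k+s').$$
A fixed point of $(s,r)\mapsto(s',r')$ is an orbit of (8). By Brouwer's theorem, it suffices to show $|s'|\le s_0$ and $\|r'\|_1\le\varepsilon$.

*Step 3: the momentum.* Let $p^s$ be the solution for $\beta=1$ and $r=0$. By (18), $\|p^s\|_\infty\le\kappa_*m$. Since $\gamma m^2=o(\varepsilon)$, (18) also gives $\|p-p^s\|_\infty\le\varepsilon$.

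The quantity $p^s_{-m}=\frac12\sum_{k=-m}^{m-1}\varphi(k+s)$ vanishes at $s=1/2$. By Poisson summation, its derivative in $s$ is
$$\kappa_*+O(we^{-\pi^2w}+e^{-m/w})=\kappa_*+o(\varepsilon).$$
Moreover, $\varphi(k+s)=\pm\kappa_*+O(e^{-m/(2w)})$ for $\pm k\ge m/2$. Hence for $1\le j\le m/2$,
$$p_{-m+j}=\kappa_*(j-\tfrac12+s)+O(\varepsilon),\qquad p_{m+1-j}=\kappa_*(j-\tfrac12-s)+O(\varepsilon).\tag{20}$$
The sequence $p^s$ is concave on $[-m,m]$. So $p_k\ge\kappa_*m/3$ for $|k|\le m/2$, and there $1-\psi(p_k)=O((\kappa_*m)^{-2})$.

*Step 4: invariance.* Antiperiodicity of $x$ gives
$$x_0=\frac12\sum_{j=1}^m\big[\psi(p_{-m+j})-\psi(p_{m+1-j})\big].$$
Insert (20), and use $\sum_j(1+\kappa_*^2j^2)^{-3/2}=O(1/\kappa_*)$. We find
$$x_0=\Phi(s)+O\big(\varepsilon/\kappa_*+\kappa_*^{-2}m^{-1}\big)=\Phi(s)+o(\chi).$$
Thus $|s'|\le s_0$ by (19).

For $|k|\le m/2$ we have $x_k-k-x_0=O(\kappa_*^{-2}m^{-1})=o(\varepsilon)$. Since $\sum_k\sup_{|x-k|\le2}\varphi'(x)=O(\kappa_*)$, these indices contribute $o(\varepsilon)$ to $\|r'\|_1$.

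For the other indices, (20) gives $x_k-k-x_0=O(1/\kappa_*)$, so $|r_k'|=O(e^{-m/(2w)})$. Hence $\|r'\|_1\le\varepsilon$. The resulting orbit is nonconstant, since $x_1-x_0$ is close to one. ∎

### J. Proof of Theorem 4

(a) Write $\Lambda=\ln(1/\gamma)$. The choices $\eta=1/2$, $Y=\Lambda$ and $\alpha L=c/(2\gamma\Lambda^2)$ satisfy (7) for small $\gamma$. This proves the lower bound.

For the upper bound, suppose $h^2=\gamma\alpha L\ge4000\pi/\Lambda^2$, with any $\delta$. There are three cases.

- If $Y\le\Lambda/20$, then (17) holds.
- If $\Lambda/20\le Y\le\gamma^{-1/20}$, then $\kappa=h^2Y\ge\kappa_*$. The function $\varphi$ of Lemma 4 is then the derivative of a member of $\mathcal A(\kappa,Y)$.
- If $Y\ge\gamma^{-1/20}$, take $\omega=\Lambda^{-2}$ and $\varphi(x)=(4Y\omega/\pi)\tanh(\pi x/(4Y))$. This is also admissible, and $|\varphi(x)-\omega x|\le\omega|x|^3/Y^2$. Lemma 3 applies with $P=\lceil42\Lambda^2\rceil$.

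In the last two cases $\varphi$ vanishes only at zero, so the gradient does not tend to zero along the periodic orbit.

(b) Let $\alpha L\ge220/\sqrt\gamma$ and fix $\delta>0$. Take $J(\theta)=\sum_{i=1}^nj(\theta_i)$ with $j'=M\tau$, and let all coordinates be equal. Then RGD reduces to scalar RAD with speed coefficient $\delta\sqrt n$.

In natural units, its force converges locally uniformly to $\omega x$ as $n\to\infty$, where $\omega=\pi\gamma\alpha L/4$. For $P=\lfloor1/(2\sqrt\gamma)\rfloor$ we have $\omega P\ge220\pi/16>42$. Lemma 3 therefore applies for large $n$.

(c) Started from rest, each of these methods has $s(g)\ge\alpha g/2$. Theorem 3 with $g=M/4$ applies whenever $\alpha L>16\pi/\ln3$, and this number is less than $46$.

(d) For $J'=M\tau$, the iteration is $x'=x+\psi(p)$, $p'=\beta p-\varphi(x)$, with $\varphi'(0)=\omega=\pi\gamma\alpha L/4$. If $\alpha L>4/\pi$, its Jacobian at the origin has complex eigenvalues of modulus $\sqrt{\beta+\omega}>1$. So the origin is repelling.

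The origin is its own only preimage, because $x=-\psi(p)$ and $\beta p=\varphi(x)$ force $x=p=0$. Hence no other orbit converges to it. But $\varphi(x_k)\to0$ would force $(x_k,p_k)\to0$. ∎
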